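# Sharing Encoded Submatrices in Straggler-Optimal Distributed Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In block-column coded matrix multiplication, a server splits two real matrices into $k_A$ and $k_B$ blocks. Each of $n$ devices multiplies one linear combination of the first set of blocks by one of the second. A scheme is straggler-optimal if any $k=k_Ak_B$ results suffice, so that $s=n-k$ devices may fail. Existing low-weight schemes of this kind encode a new pair of submatrices for every device. We ask how many distinct encoded submatrices are needed. For fixed $\chi_A,\chi_B>1$ and $k_A,k_B\to\infty$, we prove that the largest straggler-optimal system served by $\chi_Ak_A$ and $\chi_Bk_B$ encoded submatrices has
$$n=\Big(\frac{\chi_A\chi_B}{\chi_A+\chi_B-1}+o(1)\Big)k$$
devices. A punctured product code attains this limit, and it also has asymptotically minimum encoding weight. For $k_A=k_B$ and every $1\le s\le k$, we obtain a straggler-optimal scheme of weight $O(s)$ that uses $O(\sqrt n)$ encoded submatrices. Together these contain $O(\sqrt s)$ times as many nonzero entries as the inputs, independently of $n$.

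## I. Introduction

An edge server that offloads a product $\mathbf A^T\mathbf B$ to many devices must cope with devices that respond late or never. Coded computation removes the need to wait for these stragglers. If each device stores fractions $1/k_A$ of $\mathbf A$ and $1/k_B$ of $\mathbf B$, the polynomial code recovers the product from any $k=k_Ak_B$ devices. This threshold is optimal for block-column partitions [2].

For sparse inputs, it also matters how many blocks are combined in an encoded submatrix. Das, Ramamoorthy, Love and Brinton [1] bound this *weight* from below and give schemes that meet the bound. They draw fresh coefficients for every device, so the server must form and transmit $2n$ different submatrices. An uncoded system needs only $k_A+k_B$, because a whole row or column of devices uses the same block.

The product code [3] keeps this economy. It encodes $\mathbf A$ into $m_A$ submatrices and $\mathbf B$ into $m_B$, and gives every pair to one device. Its recovery threshold, however, is
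$$k+(m_A-k_A)(k_B-1)+(m_B-k_B)(k_A-1),$$
see [2], [5]. This suggests that sharing encoded submatrices must cost straggler resilience.

We show that it need not. If only a suitable subset of the pairs is assigned, a generic product code has threshold exactly $k$. When a fixed fraction of the devices may straggle, we determine the asymptotically least possible $m_A$ and $m_B$.

**Organization:** Sec. II gives the model, the background and a summary of the results. Sec. III proves the lower bounds. Sec. IV attains the sharp limit for a fixed fraction of stragglers. Sec. V treats smaller numbers of stragglers, where sparsity matters most. Sec. VI concludes, and the Appendix proves three claims.

## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

The server partitions $\mathbf A$ into $k_A$ equal block-columns $\mathbf A_i$, and $\mathbf B$ into $k_B$ equal block-columns $\mathbf B_j$. It chooses vectors $u_1,\dots,u_{m_A}\in\mathbb R^{k_A}$ and $v_1,\dots,v_{m_B}\in\mathbb R^{k_B}$ and forms
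$$\tilde{\mathbf A}_a=\sum_i u_a(i)\mathbf A_i,\qquad \tilde{\mathbf B}_b=\sum_j v_b(j)\mathbf B_j .$$
Each of $n=k+s$ devices receives one pair and returns $\tilde{\mathbf A}_a^T\tilde{\mathbf B}_b$. As in [1], the devices do no encoding.

We view a device as an edge $ab$ of a bipartite graph. The vertices $a$ are called *rows* and the vertices $b$ are called *columns*.

**Definition 1.** A scheme is *straggler-optimal* if the vectors $u_a\otimes v_b$ of any $k$ devices are linearly independent. Its *weight* is $\omega=\omega_A\omega_B$, where $\omega_A$ and $\omega_B$ are the largest support sizes of the $u_a$ and the $v_b$. Its *encoding loads* are
$$\lambda_A=\frac1{k_A}\sum_a|\operatorname{supp}u_a|,\qquad \lambda_B=\frac1{k_B}\sum_b|\operatorname{supp}v_b| .$$

Thus $\lambda_A$ is the average number of encoded submatrices in which a block of $\mathbf A$ appears. Put the sparsest blocks in the most used positions. Then the distinct $\tilde{\mathbf A}_a$ together have at most $\lambda_A$ times as many nonzero entries as $\mathbf A$. The loads therefore bound the server's encoding work, and also its traffic when each encoded submatrix is multicast once.

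### B. Existing Methods and Our Motivations

Every straggler-optimal scheme satisfies
$$\omega\ge k(s+1)/n \tag{1}$$
[1, Prop. 1]; see also [6], [9]. The sparse schemes in [1], [7], [8] use new random combinations at each device. The systematic random Khatri–Rao product (RKRP) code [4] needs only $k_A+s$ and $k_B+s$ encoded submatrices, but $s$ of its devices receive fully dense combinations. Table I compares the orders of growth.

**Table I.** Orders of growth for $k_A=k_B$ and $1\le s\le k$.

| Scheme | Threshold $k$? | $m_A+m_B$ | $\omega$ | $\lambda_A+\lambda_B$ |
|---|---|---|---|---|
| Product code [3] | no | $\sqrt n$ | – | – |
| Polynomial code [2] | yes | $n$ | $k$ | $n$ |
| Systematic RKRP [4] | yes | $\sqrt n+s$ | $k$ | $s$ |
| Low-weight code [1] | yes | $n$ | $s$ | at least $\sqrt{ns}$ |
| **This work** | yes | $\sqrt n$ | $s$ | $\sqrt s$ |
| Lower bound | | $\sqrt n$ | $s$ | $\sqrt s$ |

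**Shared coefficients:** The proof in [1] uses Hall's theorem and relies on each device having its own coefficients. With sharing, a matching is no longer enough. For $k_A=k_B=3$, two disjoint $2\times2$ arrays of devices always give eight dependent vectors [11, Ex. 1.4].

The independence of generic vectors $u_a\otimes v_b$ is studied in the theory of maximally recoverable tensor codes [10] and bipartite rigidity [11]; see [12], [13] for recent work. Here we need one graph on few vertices in which *every* set of $k$ edges is independent.

### C. Summary of Contributions

- We bound the number of encoded submatrices and the encoding loads of every straggler-optimal scheme (Prop. 1).
- Let $k_A,k_B\to\infty$ with $s/n\to\sigma\in(0,1)$. We prove that limiting ratios $m_A/k_A=\chi_A>1$ and $m_B/k_B=\chi_B>1$ are achievable if and only if $(1-1/\chi_A)(1-1/\chi_B)\ge\sigma$. In the case of equality, the same scheme meets (1) asymptotically (Theorem 1, Cor. 1).
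- For $k_A=k_B$ and all $1\le s\le k$, one scheme meets all three lower bounds of Table I up to absolute constants (Theorem 2, Cor. 2).

The proofs draw on three known ideas. We count the parameters of a hypothetical kernel element according to its rank, as Schofield does for quiver representations [14]. We use the deficiency function of matroid partitioning [15]. We also degenerate a matrix to block-diagonal form, in the spirit of Draisma's tropical method [16].

## III. Minimum Number of Encoded Submatrices

**Proposition 1.** Every straggler-optimal scheme with $k\ge2$ satisfies $m_A\ge k_A$, $m_B\ge k_B$,
$$n\Big(1-\frac{k_A-1}{m_A}\Big)\Big(1-\frac{k_B-1}{m_B}\Big)\ge s+1, \tag{2}$$
and $\lambda_A\lambda_B\ge s+1$.

*Proof.* The $u_a$ and the $v_b$ must span their spaces, which gives the first two bounds. Moreover, every nonzero $k_A\times k_B$ matrix $M$ has $u_a^TMv_b\ne0$ on at least $s+1$ devices.

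Choose $k_A-1$ rows and $k_B-1$ columns uniformly at random. Take nonzero vectors $x$ and $y$ orthogonal to the chosen $u_a$ and $v_b$, respectively. The matrix $M=xy^T$ shows that at least $s+1$ devices avoid all chosen vertices. The expected number of such devices is the left side of (2).

Finally, take $M=e_ie_j^T$. No two devices have the same pair, so the numbers of encoded submatrices containing $\mathbf A_i$ and $\mathbf B_j$ have product at least $s+1$. Now average over $i$ and $j$. ∎

**Example 1.** Suppose a quarter of the devices may straggle and $m_A/k_A=m_B/k_B$. For large $k_A$ and $k_B$, (2) requires about $2k_A$ and $2k_B$ encoded submatrices. The full product code on these uses $4k$ devices and has threshold about $3k$. We will select about $4k/3$ of its pairs so that any $k$ suffice.

## IV. Proposed Approach for a Fixed Fraction of Stragglers

By transposing the product, we may assume $k_A\le k_B$.

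**Definition 2.** Let $1\le h<T$ be integers and $p=h/T$. A *$(T,h)$-design* has $T$ *groups* of $L$ rows each. For every $h$-element set $J$ of groups, it has a *class* of $L'$ columns, each adjacent to exactly the rows of the groups in $J$. Columns have degree $P=hL=pm_A$, and rows have degree $Q=pm_B$.

> **Algorithm 1: Punctured product code**
>
> **Input:** $k_A\le k_B$, $n$, and constants $\chi_A,\chi_B>1$ and $0<\epsilon<1$.
>
> 1. Choose a rational $p$ with $1-\epsilon<p(\chi_A+\chi_B-1)<1$, and a sufficiently large constant $T$ with $h=pT$ an integer.
> 2. Form the $(T,h)$-design with $L=\lfloor\chi_Ak_A/T\rfloor$ and $L'=\lfloor\chi_Bk_B/\binom Th\rfloor$.
> 3. Draw the entries of all $u_a$ and $v_b$ independently from a continuous distribution.
> 4. Change the bases of $\mathbb R^{k_A}$ and $\mathbb R^{k_B}$ as in Lemma 2.
> 5. Assign any $n$ distinct edges of the design to the devices.
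>
> **Output:** The server decodes from the first $k$ results.

### A. Counting Parameters

Call a collection of real numbers *generic* if it is algebraically independent over $\mathbb Q$. The numbers drawn in Step 3 are generic with probability one.

For finite tuples of reals, let $\operatorname{td}(x\mid y)$ be the transcendence degree of $\mathbb Q(x,y)$ over $\mathbb Q(y)$. Put $\operatorname{def}(z\mid y)=|z|-\operatorname{td}(z\mid y)$, where $|z|$ is the length of $z$. Both quantities obey the chain rule. Further conditioning cannot increase $\operatorname{td}$ or decrease $\operatorname{def}$. We use four standard facts.

**(F1)** If $z$ is algebraically independent over $\mathbb Q(y)$, then
$$\operatorname{def}(z\mid x,y)=\operatorname{td}(x\mid y)-\operatorname{td}(x\mid y,z)\le\operatorname{td}(x).$$

**(F2)** If a vector $z$ satisfies $j$ independent linear equations over $\mathbb Q(y)$, then $\operatorname{def}(z\mid y)\ge j$.

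**(F3)** An $r\times w$ matrix of rank $\rho$ has $\operatorname{td}\le\rho(r+w-\rho)$. A subspace of codimension $c$ in $\mathbb R^r$ is the kernel of a $c\times r$ reduced echelon matrix $X$, and $\operatorname{td}(X)\le c(r-c)$.

**(F4)** If the vectors $u_a\otimes v_b$, $ab\in E$, do not span, there is a matrix $M\ne0$ with $u_a^TMv_b=0$ for all $ab\in E$. We call $M$ an *annihilator* of $E$. After scaling $M$ by a suitable real number, $\operatorname{td}(M\mid u,v)\ge1$.

Given an annihilator, let $d_b$ be the degree of column $b$ in $E$, and put
$$j_b=\dim\operatorname{span}\{M^Tu_a:ab\in E\}.$$
By (F2),
$$\operatorname{def}(v\mid M,u)\ge\sum_bj_b. \tag{3}$$

### B. Straggler Resilience Guarantee

We first bound the linear dependence that a projection can create among the rows seen by a typical column.

Let the rows of a design carry generic vectors $u_a\in\mathbb R^r$. Let $u\mapsto\bar u$ be any linear map onto a space of dimension $\rho\ge1$, and put $\kappa=r-\rho$. The map may depend on the $u_a$. For a set $I$ of groups and a subspace $H$, let $e_I(H)$ count the rows in these groups with $\bar u_a\in H$. For $\Lambda\ge1$, define
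$$\nu(I)=\max_H\,[\,e_I(H)-\Lambda\dim H\,].$$
The following claim is proved in App. A.

**Claim 1.** Let $J$ be a uniformly random set of $h$ groups.

(i) If $\Lambda=1$ and $\rho>P+L$, then $\mathbb E\,\nu(J)\le p\kappa\big/\big(1-\tfrac L{\rho-P}\big)$.

(ii) If $\Lambda\rho(1-1/h)\ge P-p\kappa$, then $\mathbb E\,\nu(J)\le p\kappa+2L\sqrt h$.

Sending $\kappa$ rows to zero already produces the main term $p\kappa$. The claim says that no projection does much more. This settles the case in which one dimension is much larger than the other.

**Lemma 1.** Let $0<p<1$, $\alpha,\beta\ge p$ and $\gamma=1-(\alpha+\beta-p)>0$. There is an integer $h_0$, depending only on $p$ and $\gamma$, with the following property. Suppose $h=pT\ge h_0$ and $w\ge h_0r$. Take a $(T,h)$-design with $P\le\alpha r$ and $Q\le\beta w$, carrying generic vectors $u_a\in\mathbb R^r$ and $v_b\in\mathbb R^w$. If $E$ is a set of at least $r(w-1)$ of its edges, then every annihilator of $E$ has rank $r$.

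*Proof.* Note that $\alpha,\beta\le1-\gamma$ and $L\le r/h$. Suppose an annihilator $M$ has rank $\rho=r-\kappa$ with $\kappa\ge1$. By (3), (F1) and (F3), $\sum_bj_b\le\rho(w+\kappa)$.

Take $\bar u=M^Tu$. A column of class $J$ satisfies $d_b\le\nu(J)+\Lambda j_b$. Summing over the columns gives
$$r(w-1)\le\frac{\beta w}{p}\,\mathbb E\,\nu(J)+\Lambda\rho(w+\kappa). \tag{4}$$

**Case 1:** $\kappa\le\gamma r/2$. Then $\rho-P\ge\gamma r/2$. Take $\Lambda=1$ and apply Claim 1(i). Subtracting $\rho w$ in (4) and dividing by $\kappa w$ yields
$$1\le\frac{1-\gamma}{1-2/(\gamma h)}+\frac{2r}w .$$
This is false for large $h_0$.

**Case 2:** $\zeta=\kappa/r>\gamma/2$. Choose $\Lambda$ by
$$\Lambda\rho(1-1/h)=\max\{\rho,\ \alpha r-p\kappa\},$$
and apply Claim 1(ii). Dividing (4) by $rw$ gives
$$1-\frac1w\le\beta\zeta+\frac2{p\sqrt h}+\frac{1+r/w}{1-1/h}\max\{1-\zeta,\ \alpha-p\zeta\}.$$
Here $\beta\zeta+1-\zeta\le1-\gamma^2/2$ and $\alpha+(\beta-p)\zeta\le1-\gamma$. So this inequality is also false for large $h_0$. ∎

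The weights are reduced by a change of basis, which preserves straggler-optimality.

**Lemma 2.** If $u_1,\dots,u_m\in\mathbb R^r$ are generic and $m\ge r$, there is an invertible matrix $F$ such that each $Fu_a$ has at most $\lceil r(m-r+1)/m\rceil$ nonzero entries.

*Proof.* Dau et al. [9] prove that, over every sufficiently large finite field, some $[m,r]$ MDS code has a generator matrix with exactly $r-1$ zeros in each row and with column weights differing by at most one. Let $Z_i$ be the zero set of its $i$-th row.

Let the $i$-th row of $F$ be the cofactor vector orthogonal to $\{u_a:a\in Z_i\}$. Then $\det F$ is an integer polynomial in the $u_a$. At the generator matrix of [9], $F$ is diagonal and invertible, so this polynomial is nonzero. Hence $F$ is invertible for generic $u_a$. The vectors $Fu_a$ have the required zeros. ∎

**Theorem 1.** Fix $\chi_A,\chi_B>1$ and $0<\epsilon<1$. There is $k_0$ such that, whenever $k_A,k_B\ge k_0$ and
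$$k\le n\le(1-\epsilon)\frac{\chi_A\chi_B}{\chi_A+\chi_B-1}\,k,$$
Alg. 1 is straggler-optimal with probability one. It has $m_A\le\chi_Ak_A$, $m_B\le\chi_Bk_B$ and
$$\omega_A\le(1-1/\chi_A)k_A+2,\qquad \omega_B\le(1-1/\chi_B)k_B+2 .$$

*Proof.* Write $r=k_A\le w=k_B$. The design has $(1-o(1))p\chi_A\chi_Bk\ge n$ edges, and Lemma 2 gives the weights. Fix a set $E$ of $rw$ edges. It suffices to find one choice of $u,v$ for which $\{u_a\otimes v_b:ab\in E\}$ is a basis, since the determinant is then a nonzero integer polynomial.

Choose $0<\eta\le1/4$ so that
$$\alpha=(1+3\eta)p\chi_A,\qquad \beta=(1+3\eta)p\chi_B$$
satisfy $\alpha+\beta-p<1$. Take $h_0$ from Lemma 1. In Step 1 of the algorithm, require
$$h\ge h_0,\qquad T>2\chi_A\chi_B\max_{i\ge1}ip^i. \tag{5}$$
Put $N=4h_0$, $w_1=\lfloor w/2\rfloor$ and $w_2=w-w_1$.

We split $E$ into $N$ thin *bands* to which Lemma 1 applies. The size of each band must be a multiple of $w$, so some rows have to be divided between two bands. The next claim, proved in App. B, does this in a way that a degeneration can realize.

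**Claim 2.** For sufficiently large $r$, there are a partition $E=E_1\cup\dots\cup E_N$, distinct real labels $\psi_b$ of the columns, and columns $b_1,\dots,b_N$ with the following properties. Write $\theta_x=\psi_{b_x}$. Let $E_{x,1}$ and $E_{x,2}$ be the edges of $E_x$ with $\psi_b<\theta_x$ and $\psi_b>\theta_x$, respectively.

(a) $|E_x|=r_xw$ for an integer $1\le r_x\le w_1/h_0$, and $b_x$ has at most $r_x$ edges in $E_x$.

(b) For $\ell=1,2$, we have $|E_{x,\ell}|\le r_xw_\ell$, and $E_{x,\ell}$ lies in a $(T,h)$-design with $P\le\alpha r_x$ and $Q\le\beta w_\ell$.

(c) Each row $a$ either has all its edges in one band or is *split*. For a split row there are bands $x,x'$ and a number $\phi_a\in(\theta_x,\theta_{x'})$, different from all labels. Its edges with $\psi_b<\phi_a$ lie in $E_{x'}$, and the others lie in $E_x$.

**Step 1: Degeneration.** Write $\mathbb R^r=\bigoplus_x\mathbb R^{r_x}$ and $\mathbb R^w=\mathbb R^{w_1}\oplus\mathbb R^{w_2}$. Take generic vectors $u_a^x\in\mathbb R^{r_x}$ and $v_b^\ell\in\mathbb R^{w_\ell}$. For $\xi>0$, set
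$$v_b=v_b^1+\xi^{\psi_b}v_b^2,\qquad
u_a=\begin{cases}u_a^x,& a\text{ lies in band }x,\\ u_a^x+\xi^{\phi_a-\theta_{x'}}u_a^{x'},& a\text{ is split as in (c).}\end{cases}$$
Multiply the coordinates of each $\mathbb R^{r_x}\otimes\mathbb R^{w_1}$ by $\xi^{\theta_x}$. Divide each vector $u_a\otimes v_b$ by the highest power of $\xi$ that it now contains, and let $\xi\to\infty$.

For an unsplit row, the two exponents are $\theta_x$ and $\psi_b$. For a split row, band $x'$ contributes the further exponents $\phi_a$ and $\psi_b-(\theta_{x'}-\phi_a)$. The unique largest of these four is $\max\{\phi_a,\psi_b\}$. In all cases, an edge $ab\in E_x$ tends to
$$u_a^x\otimes v_b^1\ \ (\psi_b<\theta_x),\qquad u_a^x\otimes v_b^2\ \ (\psi_b>\theta_x),\qquad u_a^x\otimes(v_b^1+v_b^2)\ \ (b=b_x).$$
By (a), the limit matrix is block diagonal with square blocks. If every block is invertible, a large finite $\xi$ gives the required basis.

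**Step 2: One band.** Suppose block $x$ has an annihilator $M=[M_1\ M_2]$, scaled as in (F4). Let $d\le r_x$ be the degree of $b_x$ in $E_x$. Then $|E_{x,1}|+|E_{x,2}|+d=r_xw$, so (b) gives
$$|E_{x,\ell}|+d\ge r_xw_\ell\qquad(\ell=1,2).$$
By Lemma 1, each nonzero $M_\ell$ has rank $r_x$. Any $r_x$ of the generic vectors $u_a^x$ are independent. Hence $j_b=d_b$ for $b=b_x$, and also for every column on a side $\ell$ with $M_\ell\ne0$. By (3),
$$\operatorname{def}(v\mid M,u)\ge d+\sum_{\ell:M_\ell\ne0}|E_{x,\ell}|\ge\sum_{\ell:M_\ell\ne0}r_xw_\ell\ge\operatorname{td}(M).$$
Now (F1) gives $\operatorname{td}(M\mid u,v)=0$, contradicting (F4). ∎

### C. Optimality of the Number of Submatrices and the Weight

**Corollary 1.** Let $k_A,k_B\to\infty$ with $s/n\to\sigma\in(0,1)$, and fix $\chi_A,\chi_B>1$. Straggler-optimal schemes with $m_A\le(\chi_A+o(1))k_A$ and $m_B\le(\chi_B+o(1))k_B$ exist if and only if
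$$(1-1/\chi_A)(1-1/\chi_B)\ge\sigma .$$
If equality holds, they can be chosen with $\omega=(1+o(1))\,k(s+1)/n$.

*Proof.* Necessity follows from (2). The condition is equivalent to $\lim n/k\le\chi_A\chi_B/(\chi_A+\chi_B-1)$. Apply Theorem 1 with slightly larger ratios, and let these decrease sufficiently slowly to $\chi_A$ and $\chi_B$. In the case of equality, $\omega_A\omega_B\le(\sigma+o(1))k$, which matches (1). ∎

**Remark 1.** With equal ratios, the least expansion of each input is $1/(1-\sqrt\sigma)$. Separate encodings for all devices expand $\mathbf A$ by $n/k_A$, which is unbounded.

## V. Proposed Approach for Fewer Stragglers

Theorem 1 gives weight proportional to $k$. For $s\ll k$ we want weight $O(s)$, so we use encodings supported on short windows.

> **Algorithm 2: Sparse scheme with shared encodings**
>
> **Input:** $s\ge1$, $D=\lceil\sqrt{s/8}\,\rceil$, and $k_A\le k_B$ with $k_A\ge2D$ and $k_B\ge8D$.
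>
> 1. Divide the blocks of $\mathbf A$ into intervals of sizes $r_x\in[2D,4D)$, and those of $\mathbf B$ into intervals of sizes $w_\ell\in[8D,16D)$. A pair of intervals is a *cell*. The cells with a given $x$ form a *band*.
> 2. List the cells as $C_1,\dots,C_K$, band by band with $\ell$ increasing, and put $C_{K+1}=C_1$. If $C_i=(x,\ell)$, put $z_i=r_xw_\ell$.
> 3. *Link* $i$ joins $C_i$ to $C_{i+1}$. It has $n_i=z_i$ devices, except that $n_K=z_K+s$. Its two *windows* are the union of the $\mathbf A$-intervals of these cells and the union of their $\mathbf B$-intervals. The link is *turning* if $C_i$ ends a band, and *inner* otherwise.
> 4. The inner links of band $x$ share one pool of $16r_x$ rows. The inner links that start in $\mathbf B$-interval $\ell$ share one pool of $4w_\ell$ columns. Each turning link has $\lceil n_i/D\rceil$ private rows and as many private columns.
> 5. Support each $u_a$ and $v_b$ on its window, with independent entries from a continuous distribution.
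> 6. Let the devices of link $i$ be $n_i$ distinct edges between its rows and columns, with maximum degree at most $D$.
>
> **Output:** The server decodes from the first $k$ results.

Every link has at least $\lceil n_i/D\rceil\ge D$ rows and as many columns. Step 6 can therefore use a subgraph of a $D$-regular circulant bipartite graph. Also $\sum_in_i=k+s$ and $z_i\ge16D^2\ge2s$.

### A. Straggler Resilience Guarantee

This scheme can have far fewer random coefficients than devices, so a single parameter count cannot succeed. We count separately in each band and then join the bands through the turning links. In this section, $u_a$ and $v_b$ denote only the entries inside their windows. The following claim is proved in App. C.

**Claim 3.** Let $E'$ be a nonempty edge set of maximum degree at most $D$, with an annihilator $M'$ of rank $\rho$ (or let $M'=0$). Let $X$ be the echelon matrix with the same kernel as $M'^T$, and put $y=\sum_bj_b/|E'|$. Then
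$$\operatorname{def}(u\mid X)\ge|E'|\,(1-y)(\rho/D-y).$$

**Theorem 2.** Let $s\ge1$ and $D=\lceil\sqrt{s/8}\,\rceil$. If $2D\le k_A\le k_B$ and $8D\le k_B$, then Alg. 2 is straggler-optimal with probability one, and
$$m_A\le36k_A,\qquad m_B\le24k_B,\qquad \omega_A<8D,\qquad \omega_B<32D .$$

*Proof.* The pools contain at most $16k_A$ rows and $4k_B$ columns. The turning links add at most $16k_A+8D\le20k_A$ of each. This gives the bounds on $m_A$ and $m_B$, and the window sizes give the weights.

Fix $k$ surviving devices, and let $E_i$ be those in link $i$. Suppose they have an annihilator $M$, scaled as in (F4). If $M$ has rank $\zeta_ir_x$ on the cell $C_i=(x,\ell)$, put
$$g_i=\zeta_i+\zeta_i(1-\zeta_i)\,r_x/w_\ell .$$
By (F3), the restriction of $M$ to $C_i$ has transcendence degree at most $z_ig_i$. Moreover $g_i\le g(\zeta_i)$, where $g(\zeta)=\zeta+\zeta(1-\zeta)/2$ is increasing on $[0,1]$. Put
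$$G_i=|E_i|\max\{g_i,g_{i+1}\}.$$
We apply Claim 3 to $E_i$ and to the restriction of $M$ to the windows of link $i$. The rank $\rho$ of this restriction is at least the rank on either cell.

**Step 1: Inner links.** In band $x$, we have $|E_i|\ge z_i/2\ge4Dr_x$ and $D\le r_x/2$. By (F1) and (F3), $\operatorname{def}(u\mid X)\le\rho(r_x-\rho)$. With $\zeta=\rho/r_x$, Claim 3 therefore gives
$$4(1-y)(\zeta-y/2)\le\zeta(1-\zeta).$$
If $y<g(\zeta)$, the left side exceeds $\zeta(1-\zeta)(1-\zeta/2)(1+\zeta)\ge\zeta(1-\zeta)$. Hence $y\ge g(\zeta)$, and $\sum_bj_b\ge G_i$ on this link.

The inner links of one band use disjoint column pools. Apply (3) and (F1) to the restriction $M_x$ of $M$ to band $x$:
$$\operatorname{td}(M_x\mid\text{pools})\le\sum_{C_i\text{ in band }x}z_ig_i-\sum_{i\text{ inner in band }x}G_i .$$
Subadditivity over the bands gives
$$\operatorname{td}(M\mid\text{pools})\le\sum_iz_ig_i-\sum_{i\text{ inner}}G_i. \tag{6}$$

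**Step 2: Turning links.** Let $\zeta$ be $\zeta_i$ or $\zeta_{i+1}$, so that $\rho/D\ge2\zeta$. The entries of $X$ lie in $\mathbb Q(M)$. By Claim 3 and (3), the private coefficients of the link have defect, given $M$, at least
$$|E_i|\,[\,y+(1-y)(2\zeta-y)\,]=|E_i|\,[\,(y-\zeta)^2+2\zeta-\zeta^2\,]\ge|E_i|\,g(\zeta).$$
This defect is therefore at least $G_i$. Different turning links have disjoint coefficients, all algebraically independent over the pools. Thus (6) and (F1) give
$$\operatorname{td}(M\mid u,v)\le\sum_iz_ig_i-\sum_iG_i. \tag{7}$$

**Step 3: Balancing.** Suppose link $i$ has lost $s_i$ devices, where $\sum_is_i=s$. Put $f_K=s$, and $f_i=s-s_1-\dots-s_i$ for $i<K$. Then $0\le f_i\le s\le|E_i|$.

Charge $f_i$ devices of $E_i$ to $C_{i+1}$ and the rest to $C_i$. Every cell $C_i$ receives exactly $z_i$ devices, so $\sum_iG_i\ge\sum_iz_ig_i$. Now (7) contradicts (F4). ∎

### B. Computational Complexity for the Server and the Devices

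**Corollary 2.** For $k_A=k_B\ge2$ and every $1\le s\le k$, there is a straggler-optimal scheme with
$$m_A+m_B=O(\sqrt n),\qquad \omega=O(s),\qquad \lambda_A+\lambda_B=O(\sqrt s).$$
The constants are absolute, and each of the three orders is optimal.

*Proof.* If $8D\le k_A$, use Theorem 2 together with $\lambda_A\le m_A\omega_A/k_A$ and $\lambda_B\le m_B\omega_B/k_B$.

Otherwise $k=O(s)$, and any straggler-optimal scheme with $m_A,m_B=O(k_A)$ has the stated bounds. For large $k$, Theorem 1 with $\chi_A=\chi_B=4$ and $\epsilon=1/8$ provides one. For the finitely many remaining cases, use the polynomial code.

The lower bounds are (1) and Prop. 1. ∎

In this range, each device combines the same order of number of unknowns as in [1]. Giving each device its own pair at homogeneous weights, as in [1], forces $\lambda_A\lambda_B=n^2\omega/k\ge n(s+1)$. Sharing therefore lowers the server's encoding load by a factor of order $\sqrt n$.

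## VI. Conclusion

For a fixed fraction of stragglers, we determined the asymptotically least numbers of encoded submatrices in straggler-optimal matrix multiplication. The same scheme has asymptotically minimum weight. For square partitions and $1\le s\le k$, the number of submatrices, the weight and the encoding load can all be of optimal order at once.

These results concern exact arithmetic, and we have not studied condition numbers or run experiments. The threshold $k_0$ in Theorem 1 is very large, and the constants in Theorem 2 are not optimized. It remains open whether (1) and (2) can be met together within a factor $1+o(1)$ when $1\ll s\ll k$, and whether explicit coefficients from a small field suffice.

## Appendix

### A. Proof of Claim 1

Write $\Phi_I(H)=e_I(H)-\Lambda\dim H$. Then
$$\Phi_I(H+H')+\Phi_I(H\cap H')\ge\Phi_I(H)+\Phi_I(H'),$$
so $\Phi_I$ has a largest maximizer $H_I$. For $I\subseteq I'$,
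$$\Phi_{I'}(H_I+H_{I'})-\Phi_{I'}(H_{I'})\ge\Phi_I(H_I+H_{I'})-\Phi_I(H_{I'})\ge\Phi_I(H_I)-\Phi_I(H_I\cap H_{I'})\ge0 .$$
Hence $H_I\subseteq H_{I'}$.

Put $c(I)=\rho-\dim H_I$. For a group $t\notin I$, put $\Delta_t=\nu(I\cup t)-\nu(I)\in[0,L]$. We first show that
$$\sum_{t\notin I}\Delta_t\,c(I\cup t)\le c(I)\,(\kappa-\nu(I)). \tag{8}$$

Let $c=c(I)$, and let $X$ be the echelon matrix whose kernel is the preimage of $H_I$ in $\mathbb R^r$. We bound $\operatorname{def}(u\mid X)$ from below by the chain rule, taking the groups of $I$ first. Each of their $e_I(H_I)$ rows with $\bar u_a\in H_I$ satisfies $Xu_a=0$ and contributes at least $c$.

For $t\notin I$, let $H'=H_{I\cup t}$. Let $H''$ be spanned by $H_I$ and those vectors from the groups of $I$ that lie in $H'$. Then $\nu(I)\ge e_I(H')-\Lambda\dim H''$. Since $\Lambda\ge1$,
$$\Delta_t\le e_{\{t\}}(H')-\dim(H'/H'').$$
So at least $\Delta_t$ vectors of group $t$ in $H'$ lie in the span of $H''$ and earlier such vectors. For each of these, $Xu_a$ lies in a subspace of dimension at most $c-c(I\cup t)$ that is spanned by earlier vectors $Xu_{a'}$. By (F2), each contributes at least $c(I\cup t)$.

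Comparing with (F1) and (F3), we obtain
$$c\,e_I(H_I)+\sum_{t\notin I}\Delta_t\,c(I\cup t)\le c(r-c).$$
Since $r-c-e_I(H_I)=\kappa+\dim H_I-e_I(H_I)\le\kappa-\nu(I)$, this proves (8).

Now reveal the groups in random order. Let $\nu_i$ and $c_i$ be the values after $i$ groups, so that $\nu_0=0$ and $c_0=\rho$. Put
$$q_i=(\nu_{i+1}-\nu_i)\,c_{i+1}/c_i,\qquad S_i=q_0+\dots+q_{i-1},$$
with $q_i=0$ if $c_i=0$. Then $0\le q_i\le L$ and $S_i\le\nu_i$. The mean $\bar q_i$ of $q_i$, given the first $i$ groups, satisfies
$$\bar q_i\le\frac{\kappa-S_i}{T-i}.$$
For $c_i>0$, this follows from (8). For $c_i=0$, let $l$ be the last index with $c_l>0$; then $S_i=S_l\le\nu_l\le\kappa$, again by (8). Consequently, for $i<h$,
$$\frac{\kappa-S_{i+1}}{T-i-1}\ge\frac{\kappa-S_i}{T-i}-\frac{q_i-\bar q_i}{T-i-1}.$$
Summing and multiplying by $T-h$ gives
$$S_h\le p\kappa+W,\qquad W=\sum_{i<h}\frac{T-h}{T-i-1}(q_i-\bar q_i).$$
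The summands of $W$ are martingale differences bounded by $L$. Thus $\mathbb EW=0$ and $\mathbb E|W|\le L\sqrt h$.

*Part (i).* For $\Lambda=1$, the subspace $H_I$ is the span of all vectors from the groups of $I$. Hence $c_{i+1}/c_i\ge1-L/(\rho-P)$, and so $(1-L/(\rho-P))\,\nu_h\le S_h$. Take expectations.

*Part (ii).* If $c_h<\rho/h$, then $\nu_h\le P-\Lambda\rho(1-1/h)\le p\kappa$. Otherwise,
$$\nu_h-S_h\le L\sum_{i<h}\Big(1-\frac{c_{i+1}}{c_i}\Big)\le L\ln\frac\rho{c_h}\le L\sqrt h .$$
In both cases $\nu_h\le p\kappa+|W|+L\sqrt h$. Take expectations. ∎

### B. Proof of Claim 2

It suffices to take any sequence of instances with $r\to\infty$ and prove the claim along a subsequence. All other parameters are fixed. In the original design, $L\le P\le r$ and $L'\le Q\le w$. All degrees below refer to $E$.

**Two nonadjacent sets.** Call a group *heavy* if it has at least $k/(4T)$ edges of $E$. Call a class *heavy* if it has at least $k/(4\binom Th)$ edges of $E$. At least $k/2$ edges join heavy groups to heavy classes.

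Suppose there are $i$ heavy groups and every heavy class is adjacent to all of them. Then the number of these edges is at most $iL\cdot p^im_B$, which is less than $k/2$ by (5). So some heavy group and some heavy class are nonadjacent.

This group has $\Omega(r)$ rows of degree $\Omega(w)$. Among them choose disjoint sets $R^*,R_1,\dots,R_{N-1}$ with
$$\Omega(r)\le|R^*|\le\eta L,\qquad |R_x|=\lceil\sqrt r\,\rceil .$$
In the class, likewise choose a set $C^*$ of columns of degree $\Omega(r)$, with $\Omega(w)\le|C^*|\le\eta L'$. Pass to a subsequence on which the fractions of $E$ at $R^*$ and at $C^*$ tend to limits $\mu_A,\mu_B\in(0,\eta]$. The sets $R_x$ carry only $o(k)$ edges.

**Random labels.** Make the following choices independently.

- Send each row of $R^*$ to a uniformly random odd band.
- Send each other row outside the sets $R_x$ to a uniformly random band.
- Give the columns of $C^*$ distinct negative labels, and give the other columns uniform labels in $[0,1]$.

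Put $\sigma_x=1+\mu_A$ for odd $x$, and $\sigma_x=1-\mu_A$ for even $x$. With probability tending to one, uniformly in $\theta\in[0,1]$, band $x$ has
$$\big(\mu_B+\theta(\sigma_x-\mu_B)+o(1)\big)\,k/N \tag{9}$$
edges with $\psi_b\le\theta$. Indeed, (9) is the mean. One row changes the count by at most $w$, and one column changes it by at most $r$. The Efron–Stein inequality thus bounds the variance by $O(rw^2)=o(k^2)$. Uniformity in $\theta$ follows from monotonicity.

The limiting median of (9) is
$$\bar\theta_x=\frac12-\frac{\mu_B}{2(\sigma_x-\mu_B)}\in\Big[\frac12-\eta,\ \frac12\Big].$$
It is strictly larger for odd bands than for even bands. Fix a closed interval $Z$ of positive length strictly between these two values.

The number of edges from $R_x$ to columns labelled in $Z$ has mean $\Omega(\sqrt r\,w)$ and variance $O(rw)$. It is therefore at least $w$ with probability tending to one. By the law of large numbers, the following also hold with probability tending to one:

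- each band receives at most $(1+\eta+o(1))L/N$ rows of each group;
- each class has at most $(\frac12+\eta+o(1))L'$ columns on either side of any point $\bar\theta_x+o(1)$.

Fix an outcome with all these properties and with distinct labels.

**Exact sizes.** For $a\in R_x$, choose a cut $\phi_a\in Z$ different from all labels. Send the edges of $a$ with $\psi_b<\phi_a$ to whichever of the bands $x,x+1$ is odd, and send the rest to the even one.

Moving the cuts of $R_x$ across $Z$ transfers at least $w$ edges, one at a time. For $x=1,\dots,N-1$ in turn, we can therefore choose these cuts so that $w$ divides $|E_x|$. Since $|E|=rw$, it also divides $|E_N|$. Put
$$r_x=|E_x|/w=(\sigma_x+o(1))\,r/N .$$
Because $N=4h_0$ and $r\le w$, we have $1\le r_x\le w_1/h_0$ for large $r$.

Sort $E_x$ by column label, and let $b_x$ be the column of its $(r_xw_1)$-th edge. Then $|E_{x,\ell}|\le r_xw_\ell$ for $\ell=1,2$. By (9), $\theta_x\to\bar\theta_x$. Hence $Z$ lies between the thresholds of even and odd bands, which gives (c).

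Finally, $E_{x,\ell}$ lies in a $(T,h)$-design with
$$P\le(1+\eta+o(1))\,p\chi_Ar/N\le\alpha r_x,\qquad Q\le(\tfrac12+\eta+o(1))\,p\chi_Bw\le\beta w_\ell .$$
Here we used $(1+\eta)/(1-\eta)<1+3\eta$. The first bound also applies to the degree of $b_x$ in $E_x$. This completes (a) and (b). ∎

### C. Proof of Claim 3

Order the rows. For each column $b$, exactly $d_b-j_b$ of its neighbours $a$ have $Xu_a$ in the span of the vectors $Xu_{a'}$ of its earlier neighbours. Each such $u_a$ satisfies at least $\rho-j_b$ independent linear equations over the field generated by $X$ and the earlier rows.

A row occurs in this way for at most $D$ columns. By (F2) and the chain rule,
$$\operatorname{def}(u\mid X)\ge\frac1D\sum_b(d_b-j_b)(\rho-j_b)\ge\sum_{b:d_b>0}d_b(1-y_b)(\rho/D-y_b),$$
where $y_b=j_b/d_b\ge j_b/D$. The function $(1-y)(\rho/D-y)$ is convex in $y$. Jensen's inequality with weights $d_b/|E'|$ finishes the proof. ∎
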